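\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,array,float}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\An}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

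\title{Temporal Anchoring at the Exact Threshold:\\
Anchor Overlap, Expansive Drift, and Sharp Convergence Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much nonlinear drift a sequence of affine projections can absorb. The \emph{drift--projection convergence} theorem of Alpay, Kilictas and Alakkad~\cite{AKA} bounds the error by a product $\prod_k\lambda_k$ of Lipschitz factors in which every projection counts as $1$. We replace $\lambda_k$ by $\lambda_kq_k$, where $q_k\le1$ is computed from the averagedness of the maps in block $k$ and from a bound on the \emph{overlap} of consecutive anchors. For constant or monotonically varying block shapes, including unbounded gaps, the new envelope holds up to a factor $e$ in every Hilbert space, and a finite-dimensional linear system attains it. The sufficient condition $\prod_k\lambda_k=0$ thus becomes a \emph{necessary and sufficient} condition, $\prod_k\lambda_kq_k=0$, for convergence of all systems with the given data. The envelope needs no common fixed point. We also find the exact envelope for periodic anchors. Without drift, this gives the exact worst-case asymptotic rate of cyclic projections for every number of subspaces and every Friedrichs number in $(0,1)$.
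\end{abstract}

\section*{Executive Summary}
At each event, the difference of two orbits is parallel to the current anchor. Anchors with limited overlap therefore force this difference to turn, and averaged maps lose length when they turn a vector. We compute both effects exactly. Proposition~\ref{prop:turn} gives the least average turning that the anchors allow, and Lemma~\ref{lem:block} gives the least loss for a given turn. A concavity property (Lemma~\ref{lem:concave}) lets us combine them with no loss in the rate. The outcome is the main result, Theorem~\ref{thm:main}. It yields the exact uniform-gap threshold (Corollary~\ref{cor:gap}) and a tracking bound for inconsistent anchors (Corollary~\ref{cor:track}). Periodic anchors, random anchors and arbitrarily irregular gaps are treated in \S\ref{sec:schedules}.

\section{Preliminaries and Notation}
\textbf{The iteration.} We use the model of~\cite{AKA}. Let $\HH$ be a real Hilbert space, let $0=n_0<n_1<\cdots$ be event times, and let $\An_1,\An_2,\dots$ be nonempty closed affine sets, the \emph{anchors}. At a non-event time $x_t=S_tx_{t-1}$, and at an event $x_{n_k}=P_{\An_k}A_{k,m_k}\cdots A_{k,1}x_{n_k-1}$. Listing the drifts $S_t$ and the intra-event maps $A_{k,j}$ of block $k$ in order, we write
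\[
x_{n_k}=\Psi_kx_{n_{k-1}},\qquad \Psi_k=P_{\An_k}T_{k,L_k}\cdots T_{k,1},\qquad L_k=n_k-n_{k-1}-1+m_k .
\]
A \emph{common fixed point} is a point $z\in\bigcap_k\An_k$ fixed by every $T_{k,i}$.

\textbf{Types of maps.} For $\rho>0$ and $\theta\in[0,1]$, a map $T:\HH\to\HH$ has \emph{type} $(\rho,\theta)$ if
\[
\Lip\big(T-\rho(1-\theta)I\big)\le\rho\theta .
\]
Type $(\rho,1)$ means just $\Lip(T)\le\rho$, which is the assumption of~\cite{AKA}. Type $(1,\theta)$ means $\theta$-averaged, and projections have type $(1,\frac12)$. Type $(\rho,\theta)$ implies type $(\rho,\theta')$ for $\theta\le\theta'\le1$. We let $T_{k,i}$ have type $(\rho_{k,i},\theta_{k,i})$.

\textbf{Overlap.} Let $V_k=\An_k-\An_k$, and let $\Pi_k$ be the orthogonal projection onto $V_k$. Fix an integer $G\ge2$ and a number $\kappa\in(1,G]$ such that
\begin{equation}\label{eq:overlap}
\norm{\Pi_k+\Pi_{k+1}+\dots+\Pi_{k+G-1}}\le\kappa\qquad(k\ge1).
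\end{equation}
The choice $\kappa=G$ is always possible. The operator in \eqref{eq:overlap} is $UU^*$, where $U:V_k\oplus\dots\oplus V_{k+G-1}\to\HH$ is summation. Hence \eqref{eq:overlap} is equivalent to
\begin{equation}\label{eq:bessel}
\Big\|\sum_{j=k}^{k+G-1}v_j\Big\|^2\le\kappa\sum_{j=k}^{k+G-1}\norm{v_j}^2\qquad(v_j\in V_j,\ k\ge1).
\end{equation}
Separating real and imaginary parts extends \eqref{eq:bessel} to the complexified spaces.

The \emph{data} are the numbers $n_k,m_k,\rho_{k,i},\theta_{k,i},G,\kappa$. An \emph{admissible system} is any choice of Hilbert space, anchors and maps that conforms to the data.

\begin{table}[H]
\centering
\caption{Quantities used in the envelopes.}
\begin{tabular}{@{}L{3.9cm}L{10.4cm}@{}}
\toprule
$\rho_t,\ \mu_{k,j}$ & The numbers $\rho_{k,i}$ belonging to $S_t$ and $A_{k,j}$.\\
$\lambda_k=\prod_i\rho_{k,i}$ & The block factor of~\cite{AKA}.\\
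$\Theta_k=(\theta_{k,1},\dots,\theta_{k,L_k})$ & The \emph{shape} of block $k$.\\
$d=\lceil G/\kappa\rceil$ & Dimension of the extremal system.\\
$r=\cos\phi$ & Turning constant of $(G,\kappa)$ (Definition~\ref{def:r}).\\
$q_k,\ \gamma_k$ & Anchor factor and slope of block $k$ (Definitions~\ref{def:q} and~\ref{def:env}).\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work and Positioning}\label{sec:related}
\textbf{Drift.} Given a common fixed point, the Drift--Projection Convergence theorem of~\cite[\S5]{AKA} yields $\norm{x_{n_k}-z}\le\lambda_1\cdots\lambda_k\norm{x_0-z}$. It is known that regularity of the sets can supply contraction. Bauschke, Noll and Phan~\cite{BNP} prove this for averaged maps, and Luke, Thao and Tam~\cite{LTT} for expansive, almost averaged maps. These works allow sets more general than ours and give sufficient conditions for linear convergence. For affine anchors we find the exact threshold and the exact rate.

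\textbf{Projections without drift.} For $G$ subspaces with trivial intersection, $\norm{\sum_j\Pi_j}=1+(G-1)c_F$, where $c_F$ is the Friedrichs number of Badea, Grivaux and M\"uller~\cite{BGM}. For $G=2$, Kayalar and Weinert~\cite{KW} proved that Aronszajn's bound $\norm{(\Pi_2\Pi_1)^n}\le c_F^{2n-1}$ is an equality. For general $G$, rates obtained by estimating one sweep appear in~\cite{BGM,BS,GM}. The sharpest such result we know is due to Feshchenko~\cite{Fesh}. He reduces the worst one-sweep norm to an optimization over Gram matrices, solves it for $G=3$ and for $\kappa\le G/(G-1)$, and shows that in general it is
\begin{equation}\label{eq:fesh}
1-2(G-\kappa)\sin^2\frac{\pi}{2G}+O\big((G-\kappa)^2\big)\qquad(\kappa\uparrow G).
\end{equation}
Iterating even this optimal estimate loses in the exponent. Corollary~\ref{cor:cyclic} gives the true worst-case rate per sweep for every $\kappa$, and its expansion has $\pi/G$ in place of $\pi/(2G)$. For hyperplanes, recent bounds involving both extreme singular values of the system matrix are in~\cite{YD}. Condition \eqref{eq:overlap} with $\kappa<G$ is the persistent excitation condition of adaptive filtering~\cite{WM}. In continuous time and fixed dimension, Chitour, Mason and Prandi~\cite{CMP} determine the order of the worst decay rate under such a condition.

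\textbf{Borrowed tools.} Passing from an orbit to inner products of consecutive unit vectors follows~\cite{Fesh}. Equally spaced lines in a plane are a familiar slow example~\cite{RR}, and they are the case $\kappa=G/2$ of our extremal anchors. The rule in Lemma~\ref{lem:quad} is a Szeg\H{o} quadrature~\cite{JNT}. Lemma~\ref{lem:major} uses the Markov--Stieltjes method of one-sided approximation (see~\cite{BD}). Types are the identity--nonexpansive decompositions of~\cite{GiM}. Representing a map by a disk of complex gains is the scaled relative graph method~\cite{RHY,HRY}, and the boundary of a product of disks, which underlies Definition~\ref{def:q}, is described in~\cite{FP}. Our contribution consists of the sharp turning inequalities, the concavity that links them to the drift, and the resulting envelopes.

\section{Anchors, Overlap, and Forced Turning}\label{sec:turn}
In this section $1<\kappa<G$, so that $2\le d\le G$. For $s\ge0$ define the odd increasing function
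\[
\vartheta_s(\omega)=G\omega+2\arctan\big(s\tan(\omega/2)\big),\qquad -\pi<\omega<\pi .
\]
For $1\le j\le d$ define nodes $\omega_j$ and weights $w_j$ by
\begin{equation}\label{eq:nodes}
\vartheta_s(\omega_j)=(2j-d-1)\pi,\qquad w_j=1/\vartheta_s'(\omega_j).
\end{equation}
Then $|\omega_j|\le(d-1)\pi/G$, $\omega_{d+1-j}=-\omega_j$ and $w_{d+1-j}=w_j$.

\begin{lemma}[Quadrature with prescribed central mass]\label{lem:quad}
There is $s\ge0$ with $w_1+\dots+w_d=1/\kappa$. For any such $s$ one can add nodes $\omega_{d+1},\dots,\omega_{G+1}$ with nonnegative weights so that
\begin{equation}\label{eq:quad}
\sum_{j=1}^{G+1}w_je^{\ii n\omega_j}=\delta_{n,0}\qquad(|n|\le G-1).
\end{equation}
The added nodes have strictly smaller cosines than $\omega_1,\dots,\omega_d$. Modulo $2\pi$, they are symmetric under $\omega\mapsto-\omega$ and distinct, except that $\pi$ may occur twice.
\end{lemma}

\begin{proof}
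The sum $w_1+\dots+w_d$ is continuous in $s\ge0$ and equals $d/G$ at $s=0$. We compute its limit as $s\to\infty$. A node at $0$ has weight $1/(G+s)\to0$. Let $\omega>0$ be a node, with $\vartheta_s(\omega)=l\pi$. The function $\chi=2\arctan(s\tan(\omega/2))$ satisfies $\chi'=\sin\chi/\sin\omega$, so the weight of this node is
\begin{equation}\label{eq:weight}
\big(G+|\sin G\omega|/\sin\omega\big)^{-1}.
\end{equation}
We have $\chi<\pi$, and $\chi\to\pi$ uniformly for $\omega$ bounded away from $0$. Hence $\omega\to(l-1)\pi/G$. The weight therefore tends to $1/G$ if $l\ge2$, and to $1/(2G)$ if $l=1$. For either parity of $d$, the sum tends to $(d-1)/G$. Since $(d-1)/G<1/\kappa\le d/G$, the required $s$ exists.

If $s=0$, take all solutions of $e^{\ii G\omega}=(-1)^{d+1}$ with weights $1/G$, together with the node $\pi$ with weight $0$.

If $s>0$, put $b=(s-1)/(s+1)$, $\epsilon=(-1)^{d+1}$ and $F(\zeta)=\zeta^G(\zeta-b)/(1-b\zeta)$. This is a Blaschke product of degree $G+1$, and $F(e^{\ii\omega})=e^{\ii\vartheta_s(\omega)}$. The equation $F=\epsilon$ has $G+1$ simple roots $\zeta_j=e^{\ii\omega_j}$. They are symmetric under conjugation, and the $d$ roots nearest to $1$ are those in \eqref{eq:nodes}. Give each root the weight $w_j=F(\zeta_j)/(\zeta_jF'(\zeta_j))>0$, in agreement with \eqref{eq:nodes}. For $0\le n\le G-1$, the rational function $\epsilon\zeta^{n-1}/(F(\zeta)-\epsilon)$ is $O(|\zeta|^{-2})$ at infinity, so its residues sum to zero. They are $w_j\zeta_j^n$ at $\zeta_j$ and $-\delta_{n,0}$ at the origin. This proves \eqref{eq:quad} for $n\ge0$, and conjugation gives the rest.
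\end{proof}

\begin{definition}[Turning constant]\label{def:r}
With $s$ as in Lemma~\ref{lem:quad}, set
\[
r=r(G,\kappa)=\kappa\sum_{j=1}^dw_j\cos\omega_j,\qquad \phi=\arccos r .
\]
\end{definition}

Since $d\ge2$, we have $r<1$. By \eqref{eq:quad}, the weighted mean of all $G+1$ cosines is $0$. The added nodes have smaller cosines and total weight $1-1/\kappa>0$, so $r>0$. Proposition~\ref{prop:turn} will show that $r$ does not depend on the choice of $s$.

\begin{lemma}[Touching majorant]\label{lem:major}
There are $c\in\R$ and a real polynomial $p$ of degree at most $G-1$ such that $p(x)\ge\max\{0,x-c\}$ on $[-1,1]$ and
\begin{equation}\label{eq:dual}
c+\kappa\bar p=r,\qquad\text{where}\quad\bar p=\frac1{2\pi}\int_{-\pi}^{\pi}p(\cos\omega)\,\dd\omega .
\end{equation}
\end{lemma}

\begin{proof}
Consider the multisets $X=\{\cos\omega_j:j>d\}$ and $Y=\{\cos\omega_j:j\le d\}$. Their points in $(-1,1)$ have multiplicity exactly two. It suffices to find a majorant $p$ that equals $0$ on $X$ and $x-c$ on $Y$, because \eqref{eq:quad} then gives $\bar p=(r-c)/\kappa$.

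If $|X|=1$, then $X=\{-1\}$, and we take $p(x)=x+1$ and $c=-1$. Otherwise $a=\max X$ and $b=\min Y$ both have multiplicity two, and $a<b$. We seek $p$ of degree at most $G-1$ and an affine function $\ell$ such that $p$ vanishes on $X$ and $p-\ell$ vanishes on $Y$, with multiplicities. These are $G+1$ homogeneous linear equations in $G+2$ unknowns, so there is a solution $(p,\ell)\ne(0,0)$. We have $p''\not\equiv0$, since otherwise the double zeros at $a$ and $b$ would force $p=\ell=0$.

Count zeros with multiplicity. By Rolle's theorem, $p''$ has at least $|X|-2$ zeros in $[-1,a]$ and at least $|Y|-2$ in $[b,1]$. These numbers add up to $G-3\ge\deg p''$, so $p''$ has no further zeros. By Rolle's theorem again, the zeros of $p$ in $[-1,a]$ are exactly $X$, and those of $p-\ell$ in $[b,1]$ are exactly $Y$.

After changing the sign of $(p,\ell)$ if necessary, $p''>0$ on $(a,b)$. The double zeros at $a$ and $b$ then give $p>0$ on $(a,b]$ and $p-\ell>0$ on $[a,b)$. A polynomial keeps its sign across a zero of order two. Therefore
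\[
p\ge0\ \text{ on }[-1,b],\qquad p\ge\ell\ \text{ on }[a,1].
\]
Also $\ell(a)<p(a)=0<p(b)=\ell(b)$. After a positive rescaling, $\ell(x)=x-c$ with $a<c<b$. The two displayed inequalities now give $p\ge\max\{0,\ell\}$ on $[-1,1]$.
\end{proof}

\begin{proposition}[Sharp turning inequality]\label{prop:turn}
\leavevmode
\begin{enumerate}
\item[(a)] Under \eqref{eq:overlap}, for all $1\le h\le k$ and all $v_j\in V_j$,
\[
\sum_{j=h+1}^k|\ip{v_{j-1}}{v_j}|\le r\sum_{j=h}^k\norm{v_j}^2 .
\]
\item[(b)] There are unit vectors $u_1,u_2,\ldots\in\R^d$ with $\ip{u_{k-1}}{u_k}=r$ for all $k\ge2$, such that the lines $V_k=\R u_k$ satisfy \eqref{eq:overlap}.
\end{enumerate}
In particular, $r$ is the least constant for which \textup{(a)} always holds.
\end{proposition}

\begin{proof}
(a) Changing signs successively, assume $\ip{v_{j-1}}{v_j}\ge0$. Put $v_j=0$ for $j\notin[h,k]$ and $\hat v(\omega)=\sum_jv_je^{\ii j\omega}$. The Fej\'er--Riesz theorem states that a nonnegative trigonometric polynomial of degree at most $G-1$ has the form $|\sum_{l=0}^{G-1}a_le^{\ii l\omega}|^2$. Apply it to $p(\cos\omega)$, so that $\sum_l|a_l|^2=\bar p$. Parseval's identity and \eqref{eq:bessel} give
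\begin{equation}\label{eq:window}
\frac1{2\pi}\int_{-\pi}^{\pi}p(\cos\omega)\norm{\hat v(\omega)}^2\dd\omega
=\sum_n\Big\|\sum_{l=0}^{G-1}a_lv_{n-l}\Big\|^2
\le\kappa\bar p\sum_j\norm{v_j}^2 .
\end{equation}
For $n<G$ we have used \eqref{eq:bessel} on the first window. Since $\cos\omega\le c+p(\cos\omega)$,
\[
\sum_j\ip{v_{j-1}}{v_j}=\frac1{2\pi}\int_{-\pi}^{\pi}\cos\omega\,\norm{\hat v(\omega)}^2\dd\omega\le(c+\kappa\bar p)\sum_j\norm{v_j}^2 .
\]
Now use \eqref{eq:dual}.

(b) Give $\CC^d$ the real part of its usual inner product, and put $u_k=(\sqrt{\kappa w_j}\,e^{\ii k\omega_j})_{j\le d}$. These are unit vectors in the $d$-dimensional real subspace $\{y:y_{d+1-j}=\overline{y_j}\}$, and $\ip{u_{k-1}}{u_k}=r$. For real $a_0,\dots,a_{G-1}$, adding the remaining nodes and using \eqref{eq:quad} gives
\[
\Big\|\sum_la_lu_{k+l}\Big\|^2=\kappa\sum_{j=1}^dw_j\Big|\sum_la_le^{\ii l\omega_j}\Big|^2\le\kappa\sum_la_l^2 .
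\]
This is \eqref{eq:bessel}. The last assertion follows by taking $v_j=u_j$ and letting $k\to\infty$.
\end{proof}

\begin{example}[Closed forms]\label{ex:r}
(i) If $G/2\le\kappa<G$, then $d=2$. By \eqref{eq:weight}, $\phi$ is the solution in $(0,\pi/G]$ of $\sin(G\phi)/\sin\phi=2\kappa-G$.\\
(ii) If $G/\kappa=d$ is an integer, we may take $s=0$, and $r=\sin(d\pi/G)/(d\sin(\pi/G))$.\\
(iii) If $\kappa<G/(G-1)$, then $d=G$ and $p(x)=x+1$, so $r=\kappa-1$.
\end{example}

\section{Variable-Block Contraction and the Cost of Turning}\label{sec:block}
\begin{definition}[Gain of a block]\label{def:q}
Let $\Theta=(\theta_1,\dots,\theta_L)$ with $L\ge0$, and let $\theta_0=\frac12$ represent the projection. Let $0\le\psi<\pi/2$. If all $\theta_i<1$, put $\sigma_i=\theta_i/(1-\theta_i)$ and define $\beta\in[0,\psi]$ by
\begin{equation}\label{eq:snell}
\sum_{i=0}^L\alpha_i=\psi,\qquad\alpha_i=\arcsin(\sigma_i\sin\beta).
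\end{equation}
Set
\[
q_\Theta(\psi)=\prod_{i=0}^L\big((1-\theta_i)\cos\alpha_i+\theta_i\cos\beta\big),\qquad
\gamma_\Theta(\psi)=\frac{\tan\beta}{\tan\psi}\in(0,1]\quad(\psi>0).
\]
If some $\theta_i=1$, set $q_\Theta\equiv1$ and $\gamma_\Theta\equiv0$.
\end{definition}

Note that $\alpha_0=\beta$. The sum in \eqref{eq:snell} has positive derivative in $\beta$, and it is at least $\pi/2$ when some $\sigma_i\sin\beta$ first reaches $1$. So $\beta$ exists, is unique, and is a smooth increasing function of $\psi$. Two cases follow by substitution:
\begin{equation}\label{eq:qcases}
q_{(\theta)}(\psi)=\theta+(1-\theta)\cos\psi,\qquad
q_{(1/2,\dots,1/2)}(\psi)=\cos^{L+1}\frac{\psi}{L+1}.
\end{equation}

\begin{lemma}[Log-concavity in the cosine]\label{lem:concave}
We have $\cos\psi\le q_\Theta(\psi)\le1$, and $q_\Theta(\psi)<1$ if $\psi>0$ and all $\theta_i<1$. For $0<\phi<\pi/2$ and $0\le\psi<\pi/2$,
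\begin{equation}\label{eq:tangent}
q_\Theta(\psi)\le q_\Theta(\phi)\exp\Big(\gamma_\Theta(\phi)\Big(\frac{\cos\psi}{\cos\phi}-1\Big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that all $\theta_i<1$. On the interval $J_\theta=\{\alpha\in[0,\pi/2):(1-\theta)\sin\alpha\le\theta\}$ define
\[
R_\theta(\alpha)=(1-\theta)\cos\alpha+\sqrt{\theta^2-(1-\theta)^2\sin^2\alpha}.
\]
Then $q_\Theta(\psi)=\prod_iR_{\theta_i}(\alpha_i)$. Indices with $\theta_i=0$ have $J_0=\{0\}$ and contribute the factor $1$. For $\theta>0$,
\begin{equation}\label{eq:logR}
(\log R_\theta)'(\alpha)=-\frac{(1-\theta)\sin\alpha}{\sqrt{\theta^2-(1-\theta)^2\sin^2\alpha}},
\qquad\text{so}\qquad(\log R_{\theta_i})'(\alpha_i)=-\tan\beta .
\end{equation}
The $\alpha_i$ sum to $\psi$, so the chain rule gives
\begin{equation}\label{eq:logq}
(\log q_\Theta)'(\psi)=-\tan\beta .
\end{equation}
Since $q_\Theta(0)=1$ and $0<\beta\le\psi$ for $\psi>0$, the first assertions follow.

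Next differentiate \eqref{eq:snell}. The tangent is superadditive on nonnegative angles with sum below $\pi/2$, so
\[
\frac{\dd\psi}{\dd\beta}=\cot\beta\sum_{i=0}^L\tan\alpha_i\le\cot\beta\,\tan\psi .
\]
Thus $\sin\beta/\sin\psi$ is nondecreasing in $\psi$, and hence so is $\tan\beta/\sin\psi$. By \eqref{eq:logq}, the latter is the derivative of $\log q_\Theta$ with respect to $\cos\psi$. Therefore $\log q_\Theta$ is a concave function of $\cos\psi$, and \eqref{eq:tangent} is its tangent-line inequality at $\cos\phi$.
\end{proof}

\begin{lemma}[Exact cost of a turn]\label{lem:block}
Fix types $(\rho_i,\theta_i)$ for $1\le i\le L$. Put $\lambda=\prod_i\rho_i$, and let $0\le\psi<\pi/2$.
\begin{enumerate}
\item[(a)] Let $\Psi=P_{\An}T_L\cdots T_1$, where $\An$ is an anchor and the $T_i$ have these types. If $\Psi x-\Psi x'$ is nonzero and makes an angle at least $\psi$ with $x-x'$, then $\norm{\Psi x-\Psi x'}\le\lambda q_\Theta(\psi)\norm{x-x'}$.
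\item[(b)] If $u,u'$ are unit vectors at angle $\psi>0$, there are linear maps $T_i$ of these types with
\[
P_{\R u'}T_L\cdots T_1u=\lambda q_\Theta(\psi)u',\qquad
\norm{T_i\cdots T_1u}\ge\rho_1\cdots\rho_i\,q_\Theta(\psi)\quad(i\le L).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If some $\theta_i=1$, then (a) is the product of Lipschitz bounds. For (b), let that $T_i$ be $\rho_i$ times a rotation taking $u$ to $u'$, and let every other $T_j$ be $\rho_jI$. Now assume that all $\theta_i<1$.

(a) Follow the difference of the two points through the block, giving the projection the index $0$ and the type $(1,\frac12)$. All these differences are nonzero. Suppose that map $i$ multiplies the length by $\rho_ig_i$ and turns the difference by $\psi_i\in[0,\pi]$. Its type gives
\[
g_i^2-2(1-\theta_i)g_i\cos\psi_i+(1-\theta_i)^2\le\theta_i^2 .
\]
The triangle inequality for angles gives $\sum_i\psi_i\ge\psi$. Decreasing $\psi_i$ within $[0,\pi]$ preserves the displayed inequality, so we may assume $\sum_i\psi_i=\psi$. Completing the square shows that $\psi_i\in J_{\theta_i}$ and $g_i\le R_{\theta_i}(\psi_i)$. The derivative in \eqref{eq:logR} is decreasing in $\alpha$, so
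\[
\log g_i\le\log R_{\theta_i}(\alpha_i)-(\psi_i-\alpha_i)\tan\beta .
\]
This also holds when $\theta_i=0$, since then $\psi_i=\alpha_i=0$. Summing over $i$ gives $\prod_ig_i\le q_\Theta(\psi)$.

(b) Identify the plane spanned by $u,u'$ with $\CC$, so that $u=1$ and $u'=e^{\ii\psi}$. Let $T_i$ act on this plane as multiplication by $\rho_iR_{\theta_i}(\alpha_i)e^{\ii\alpha_i}$, and on its orthogonal complement as $\rho_iI$. It has the required type because $|R_\theta(\alpha)e^{\ii\alpha}-(1-\theta)|=\theta$. After $T_1,\dots,T_L$, the angle to $u'$ is $\beta$, so the projection contributes $\cos\beta=R_{1/2}(\alpha_0)$. This gives the equality. The inequality follows from $R_\theta\le1$.
\end{proof}

\section{Sharp Drift--Projection Convergence with Variable Blocks}\label{sec:main}
\begin{definition}[Anchor factors and envelopes]\label{def:env}
For $\kappa<G$ put $q_k=q_{\Theta_k}(\phi)$ and $\gamma_k=\gamma_{\Theta_k}(\phi)$, where $\phi=\arccos r(G,\kappa)$. For $\kappa=G$ put $r=q_k=1$ and $\gamma_k=0$. For $1\le h\le k$, let $\Psi_{h,k}$ be the restriction of $\Psi_k\cdots\Psi_{h+1}$ to $\An_h$, and set
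\[
E_{h,k}=\prod_{j=h+1}^k\lambda_jq_j,\qquad
\Gamma_{h,k}=\gamma_{h+1}+\sum_{j=h+2}^k(\gamma_j-\gamma_{j-1})_+\quad(h<k),\qquad\Gamma_{h,h}=0 .
\]
For $n_k\le n<n_{k+1}$ put $\mathcal E_n=E_{1,k}\prod_{t=n_k+1}^n\rho_t$.
\end{definition}

If $(\gamma_k)$ is monotone, then $\Gamma_{h,k}\le1$. This covers blocks of a common shape, and blocks with a common $\theta$ and nondecreasing lengths $L_k$. The moduli $\rho_{k,i}$ may vary arbitrarily.

\begin{theorem}[Sharp drift--projection convergence]\label{thm:main}
Fix any data.
\begin{enumerate}
\item[(i)] \emph{Envelope.} Every admissible system, with or without a common fixed point, satisfies
\[
\Lip(\Psi_{h,k})\le\min\Big\{\prod_{j=h+1}^k\lambda_j,\ \ e^{\Gamma_{h,k}}\prod_{j=h+1}^k\lambda_jq_j\Big\}\qquad(1\le h\le k).
\]
\item[(ii)] \emph{Attainment.} There is an admissible linear system in $\R^d$ with an orbit such that $x_{n_1}\ne0$ and
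\[
\norm{x_{n_k}}=E_{h,k}\norm{x_{n_h}}\quad(1\le h\le k),\qquad
\norm{x_n}\ge r\,\mathcal E_n\norm{x_{n_1}}\quad(n\ge n_1).
\]
\item[(iii)] \emph{Criterion.} Suppose that $\Gamma=\sup_k\Gamma_{1,k}<\infty$. In every admissible system with a common fixed point $z$,
\[
\norm{x_n-z}\le e^{\Gamma}\mathcal E_n\norm{x_{n_1}-z}\qquad(n\ge n_1).
\]
All orbits of all such systems satisfy $x_{n_k}\to z$ if and only if $\prod_{j\le k}\lambda_jq_j\to0$. They all satisfy $x_n\to z$ if and only if $\mathcal E_n\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first bound is the product of Lipschitz constants, and it settles the case $\kappa=G$. Let $\kappa<G$ and $h<k$. Take $x,x'\in\An_h$ and put $y_j=\Psi_{h,j}x-\Psi_{h,j}x'\in V_j$ for $h\le j\le k$. We may assume $y_k\ne0$, and then every $y_j$ is nonzero. Put
\[
c_j=\frac{|\ip{y_{j-1}}{y_j}|}{\norm{y_{j-1}}\norm{y_j}},\qquad b_j=\frac{c_j}r-1\qquad(h<j\le k).
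\]
The angle between $y_{j-1}$ and $y_j$ is at least $\arccos c_j$. Apply Lemma~\ref{lem:block}(a) and \eqref{eq:tangent} with $\psi=\arccos c_j$, or with $\psi\uparrow\pi/2$ if $c_j=0$. This gives $\norm{y_j}\le\lambda_jq_je^{\gamma_jb_j}\norm{y_{j-1}}$, and so
\begin{equation}\label{eq:chain}
\norm{y_k}\le E_{h,k}\exp\Big(\sum_{j=h+1}^k\gamma_jb_j\Big)\norm{y_h}.
\end{equation}
Let $J\subseteq\{h+1,\dots,k\}$ be an interval. Proposition~\ref{prop:turn}(a), applied to the $|J|+1$ unit vectors $y_j/\norm{y_j}$ involved, gives $\sum_{j\in J}c_j\le r(|J|+1)$. Equivalently, $\sum_{j\in J}b_j\le1$. For $0<\xi<1$, let $N(\xi)$ be the number of maximal intervals in $\{j:h<j\le k,\ \gamma_j>\xi\}$. Then
\[
\sum_{j=h+1}^k\gamma_jb_j=\int_0^1\sum_{j:\,\gamma_j>\xi}b_j\,\dd\xi\le\int_0^1N(\xi)\,\dd\xi=\Gamma_{h,k}.
\]
The last equality counts left endpoints: $h+1$ is one when $\xi<\gamma_{h+1}$, and $j>h+1$ is one when $\gamma_{j-1}\le\xi<\gamma_j$. Together with \eqref{eq:chain}, this proves (i).

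(ii) If $\kappa=G$, take $\An_k=\HH=\R$, $T_{k,i}=\rho_{k,i}I$ and $x_0=1$. Otherwise take $\An_k=\R u_k$, with $u_k$ from Proposition~\ref{prop:turn}(b). Let $x_0=u_1$ and $T_{1,i}=\rho_{1,i}I$. For $k\ge2$, choose the maps of block $k$ by Lemma~\ref{lem:block}(b) for the pair $u_{k-1},u_k$. Then $\Psi_ku_{k-1}=\lambda_kq_ku_k$, which gives the equality. The inequality follows from the second assertion of Lemma~\ref{lem:block}(b), since $q_k\ge\cos\phi=r$.

(iii) Apply (i) to $x_{n_1}$ and $z$, and then use $\Lip(S_t)\le\rho_t$ after the last event. This gives the bound and both sufficiency claims. The orbit in (ii), with $z=0$, gives both necessity claims.
\end{proof}

\paragraph*{Where it is sharp / where not}
With $\kappa=G$, or with all $\theta_{k,i}=1$, the hypotheses are no stronger than those of~\cite{AKA}, and (i) contains their product bound. The factor $q_k$ is below $1$ exactly when $\kappa<G$ and all $\theta_{k,i}<1$. By (ii), both conditions are needed for any gain. Sharpness refers to the class of admissible systems, and a particular system may converge faster. If the block shapes oscillate, $\Gamma_{1,k}$ can be unbounded and (i) and (ii) need not match. Proposition~\ref{prop:irregular} gives a criterion for that case in the critical regime.

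\begin{remark}[Times between events]
Two assertions in the theorem of~\cite{AKA} need correction. First, $\prod_k\lambda_k=0$ controls only the event times. Take $\An_k=\HH=\R$, and let block $k$ consist of the drift $4^kI$ and the intra-event map $\frac124^{-k}I$. Then $\lambda_k=\frac12$, but $x_{n_k-1}=2^{k+1}x_0$. This is why (iii) uses $\mathcal E_n$. Second, the uniform-gap exponent $1+\lfloor(n-n_1)/M\rfloor$ stated there fails at $n=n_1$. The next corollary has the corrected exponent and the optimal base.
\end{remark}

\begin{corollary}[Exact uniform-gap threshold]\label{cor:gap}
Suppose that $n_k-n_{k-1}\le M$, $\rho_t\le\rho$ with $\rho\ge1$, $\prod_j\mu_{k,j}\le\bar\mu$, $L_k\le L$ and $\theta_{k,i}\le\theta$. Let $q$ be the anchor factor of the shape $(\theta,\dots,\theta)$ of length $L$, and let $z$ be a common fixed point. If $\rho^{M-1}\bar\mu q<1$, then
\[
\norm{x_n-z}\le e\,\rho^{M-1}\big(\rho^{M-1}\bar\mu\,q\big)^{\lfloor(n-n_1)/M\rfloor}\norm{x_{n_1}-z}\qquad(n\ge n_1).
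\]
If the data meet all these bounds with equality, the base cannot be lowered, and for $\rho^{M-1}\bar\mu q\ge1$ some admissible system has an orbit that does not tend to $z$.
\end{corollary}

\begin{proof}
Raise each $\theta_{k,i}$ to $\theta$, and pad each block to length $L$ with intra-event identity maps of type $(1,\theta)$. The shapes are then equal, so $\Gamma\le1$. If $n_k\le n<n_{k+1}$, then $k-1\ge\lfloor(n-n_1)/M\rfloor$. Apply Theorem~\ref{thm:main}(iii) for the bound and Theorem~\ref{thm:main}(ii) for optimality.
\end{proof}

\begin{corollary}[Inconsistent anchors and moving targets]\label{cor:track}
Choose any points $z_k\in\An_k$. Put $\delta_1=\norm{x_{n_1}-z_1}$ and $\delta_h=\norm{\Psi_hz_{h-1}-z_h}$ for $h\ge2$. Then
\[
\norm{x_{n_k}-z_k}\le\sum_{h=1}^ke^{\Gamma_{h,k}}E_{h,k}\,\delta_h .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(i) to each term of
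\[
x_{n_k}-z_k=(\Psi_{1,k}x_{n_1}-\Psi_{1,k}z_1)+\sum_{h=2}^k(\Psi_{h,k}\Psi_hz_{h-1}-\Psi_{h,k}z_h).\qedhere
\]
\end{proof}

\begin{example}[Convergence although $\prod_k\lambda_k=\infty$]
Assume $\kappa<G$ and a common fixed point.

(i) (\emph{Residual drift.}) Let each block contain one drift $I+D_k$ with $\Lip(D_k)\le\varepsilon$, and no intra-event map. Its type is $(1+\varepsilon,\varepsilon/(1+\varepsilon))$, so \eqref{eq:qcases} gives $\lambda_kq_k=r+\varepsilon$. Convergence is guaranteed exactly when $\varepsilon<1-r(G,\kappa)$.

(ii) (\emph{Numeric envelope.}) The divergent regime in~\cite[App.~A]{AKA} has $M=5$, $\rho=1.05$ and a scalar event contraction $0.9$, so $\lambda_k\approx1.094$. Allow arbitrary drifts of type $(1.05,\frac12)$, and use anchors with $G=3$ and $\kappa=\frac32$. Then $\phi=\pi/3$ and $q_k=\cos^5(\pi/15)\approx0.895$. Every orbit converges, with worst-case rate $\lambda_kq_k\approx0.980$ per block.

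(iii) (\emph{Unbounded gaps.}) Let $n_k-n_{k-1}=k$ and $m_k=0$, and let $S_t$ have type $(1+a/t,\frac12)$ with $a>0$. Then $q_k=\cos^k(\phi/k)$, so $\prod_{j\le k}q_j\asymp k^{-\phi^2/2}$ and $\mathcal E_n\asymp n^{a-\phi^2/4}$. Convergence is guaranteed exactly when $a<\phi^2/4$.
\end{example}

\section{Evidence Map (Hypotheses and Sharpness)}
\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{What each result assumes, what it asks one to compute, and how sharp it is.}
\begin{tabular}{@{}L{2.7cm}L{4.2cm}L{3.5cm}L{4.3cm}@{}}
\toprule
\textbf{Result} & \textbf{Hypothesis} & \textbf{Quantity} & \textbf{Sharpness}\\
\midrule
Theorem~\ref{thm:main} & overlap bound \eqref{eq:overlap} & $\prod_k\lambda_kq_k$ & within $e^{\Gamma}$; within $e$ for monotone $\gamma_k$\\
Corollary~\ref{cor:gap} & \eqref{eq:overlap}, bounded blocks & $\rho^{M-1}\bar\mu q$ & exact threshold and base\\
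Theorem~\ref{thm:periodic} & \eqref{eq:overlap}, period $G$ & $q_k$ computed from $r_\circ$ & as in Theorem~\ref{thm:main}\\
Proposition~\ref{prop:mean} & mean overlap, common shape & $\prod_k\lambda_kq_k$ & exact exponential rate\\
Proposition~\ref{prop:irregular} & \eqref{eq:overlap}, $\prod_{j\le k}\lambda_j\asymp1$, any shapes & the series \eqref{eq:series} & necessary and sufficient\\
\bottomrule
\end{tabular}
\end{table}

\section{Scheduling Patterns: Periodic, Random, Irregular}\label{sec:schedules}
Throughout this section $1<\kappa<G$.

\textbf{Periodic.} Anchors that repeat can force more turning than \eqref{eq:overlap} alone. Define
\[
\nu_0=\dots=\nu_{d-2}=\frac\kappa G,\qquad\nu_{d-1}=1-\frac{(d-1)\kappa}G,\qquad
r_\circ=\Big|\sum_{l=0}^{d-1}\nu_le^{2\pi\ii l/G}\Big| .
\]
Here $0<\nu_{d-1}\le\kappa/G$. For $\kappa\ge G/2$ the formula reads
\begin{equation}\label{eq:rcirc}
r_\circ^2=1-\frac{4\kappa(G-\kappa)}{G^2}\sin^2\frac\pi G .
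\end{equation}

\begin{theorem}[Sharp envelope for periodic anchors]\label{thm:periodic}
In the class of admissible systems with $V_{k+G}=V_k$ for all $k$, Theorem~\ref{thm:main} holds with $r_\circ$ in place of $r$, also in the definitions of $q_k$ and $\gamma_k$, and with $\R^{2d}$ in place of $\R^d$.
\end{theorem}

\begin{proof}
We first prove Proposition~\ref{prop:turn}(a) with the constant $r_\circ$. Choose signs and define $\hat v$ as in that proof. For $1\le j\le G$, the vector $y_j(\omega)=\sum_{n\equiv j\ (\mathrm{mod}\ G)}v_ne^{\ii n\omega}$ lies in the complexification of $V_j$. Fix $\omega$ and put
\[
\eta_l=\norm{\hat v(\omega+2\pi l/G)}^2=\Big\|\sum_{j=1}^Ge^{2\pi\ii jl/G}y_j(\omega)\Big\|^2\qquad(0\le l<G).
\]
Then $\sum_l\eta_l=G\sum_j\norm{y_j(\omega)}^2$. By \eqref{eq:bessel}, each $\eta_l$ is at most $\kappa/G$ times this total.

Among probability vectors with entries at most $\kappa/G$, the mean of $\cos(\omega+2\pi l/G)$ is maximized by placing $\nu_0,\dots,\nu_{d-1}$ on the largest cosines, in decreasing order. The first $d-1$ of the corresponding points on the circle are consecutive, and the last is adjacent to them. So the maximum is at most $r_\circ$, and
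\[
\sum_l\eta_l\cos(\omega+2\pi l/G)\le r_\circ\sum_l\eta_l .
\]
Integration over $\omega$ gives the turning inequality. We have $r_\circ<1$ because $d\ge2$. We have $r_\circ>0$ because a small perturbation of $G$ orthogonal lines satisfies \eqref{eq:overlap} without $V_1\perp V_2$. The proof of Theorem~\ref{thm:main}(i) now applies unchanged.

For attainment, choose $\xi\in\R$ with $e^{\ii\xi}\sum_l\nu_le^{2\pi\ii l/G}=r_\circ$. In $\CC^d=\R^{2d}$ put
\[
u_k=\big(\sqrt{\nu_l}\,e^{\ii k(\xi+2\pi l/G)}\big)_{0\le l<d},\qquad\An_k=V_k=\CC u_k .
\]
These anchors have period $G$. The sum of $G$ consecutive projections is $G\operatorname{diag}(\nu_l)$, which has norm $\kappa$. The Hermitian product of $u_{k-1}$ and $u_k$ is the real number $r_\circ$. Hence $\Pi_k$ agrees with $P_{\R u_k}$ on the real span of these two vectors. The constructions and arguments for (ii) and (iii) therefore carry over.
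\end{proof}

\begin{corollary}[Exact worst-case rate of cyclic projections]\label{cor:cyclic}
Let $\Pi_1,\dots,\Pi_G$ be orthogonal projections in a real or complex Hilbert space, and let $\Pi_0$ project onto the intersection of their ranges. Suppose that $\norm{\sum_{j=1}^G(\Pi_j-\Pi_0)}\le\kappa$, that is, $c_F\le(\kappa-1)/(G-1)$. Then
\[
\norm{(\Pi_G\cdots\Pi_1)^n-\Pi_0}\le e\,r_\circ^{\,nG-1}\qquad(n\ge1).
\]
For $G$ suitable complex lines in $\CC^d$, the norm equals $r_\circ^{\,nG-1}$ for every $n$. Thus the largest possible spectral radius of $\Pi_G\cdots\Pi_1-\Pi_0$ is $r_\circ^G$.
\end{corollary}

\begin{proof}
Restrict to $\ker\Pi_0$, viewed as a real space, and apply Theorem~\ref{thm:periodic} with $L_k=0$. Then $\lambda_k=\gamma_k=1$ and $q_k=r_\circ$. The lines $\CC u_k$ above give the equality.
\end{proof}

By \eqref{eq:rcirc}, $r_\circ^G=1-2(G-\kappa)\sin^2(\pi/G)+O((G-\kappa)^2)$. As $\kappa\uparrow G$, the decay exponent therefore exceeds the one obtained from \eqref{eq:fesh} by the factor $4\cos^2(\pi/(2G))$, and no further improvement is possible.

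\medskip
\textbf{Random.} A random schedule may contain windows with overlap $G$. For the exponential rate it is enough to control the mean of $\kappa_k=\norm{\Pi_k+\dots+\Pi_{k+G-1}}$.

\begin{proposition}[Mean overlap suffices]\label{prop:mean}
Let all blocks have the same shape, and replace \eqref{eq:overlap} by $\limsup_K\frac1K\sum_{k\le K}\kappa_k\le\kappa$. Then $\Lip(\Psi_{1,K})\le e^{o(K)}E_{1,K}$, where the term $o(K)$ does not depend on the maps $T_{k,i}$.
\end{proposition}

\begin{proof}
Take unit vectors $v_j\in V_j$ for $1\le j\le K$, and use each window's own overlap in \eqref{eq:window}. The middle sum there is then at most $\bar p\,(G^2+\sum_{k\le K}\kappa_k)$. Hence $\sum_{j=2}^K|\ip{v_{j-1}}{v_j}|\le rK+o(K)$, uniformly in the vectors. Insert this into \eqref{eq:chain}, where $\gamma_j$ is now a constant in $[0,1]$.
\end{proof}

If $(\kappa_k)$ is stationary and ergodic with $\mathbb E\kappa_1\le\kappa$, the hypothesis holds almost surely by Birkhoff's theorem. The conclusion then holds for all drifts at once, even those chosen with knowledge of future anchors.

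\medskip
\textbf{Irregular.} Finally we drop all regularity of the block shapes. Put
\[
\Sigma_k=1+\sum_{i=1}^{L_k}\frac{\theta_{k,i}}{1-\theta_{k,i}}\in[1,\infty].
\]
If $m_k=0$ and all $\theta_{k,i}=\frac12$, this is the gap $n_k-n_{k-1}$. The following criterion resembles the continuous-time criterion in~\cite[Thm.~1.5]{CMP}.

\begin{proposition}[Arbitrary gaps in the critical regime]\label{prop:irregular}
Suppose that $\prod_{j\le k}\lambda_j$ is bounded above and away from $0$, and let $N=\lfloor\kappa\rfloor$. Then $x_{n_k}\to z$ for all orbits of all admissible systems with a common fixed point $z$ if and only if
\begin{equation}\label{eq:series}
\sum_{k\ge1}\varepsilon_k=\infty,\qquad\text{where}\quad\varepsilon_k=\min_{k<j\le k+N}\frac1{\Sigma_j}.
\end{equation}
\end{proposition}

\begin{proof}
For a block with $\Sigma<\infty$, \eqref{eq:snell} gives $\sin\psi\le\sum_i\sin\alpha_i=\Sigma\sin\beta\le\psi$. If $\Sigma\ge\pi$, then $\sin\beta\le\frac12$, so $\tan\beta\le2\psi/\Sigma$. Integrating \eqref{eq:logq} yields
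\begin{equation}\label{eq:twosided}
q_\Theta(\psi)\le e^{-(1-\cos\psi)/\Sigma},\qquad\text{and}\qquad q_\Theta(\psi)\ge e^{-3/\Sigma}\ \text{ if }\Sigma\ge\pi .
\end{equation}
Both bounds also hold for $\Sigma=\infty$.

Assume \eqref{eq:series}. We may suppose that $y_k=x_{n_k}-z$ never vanishes. Define $c_j$ as in the proof of Theorem~\ref{thm:main}, and choose $v_j=\pm y_j/\norm{y_j}$ with $\ip{v_{j-1}}{v_j}=c_j$. Since $N+1\le G$, \eqref{eq:bessel} gives
\[
\sqrt{\kappa(N+1)}\ge\norm{v_k+\dots+v_{k+N}}\ge N+1-N\sum_{j=k+1}^{k+N}\sqrt{2(1-c_j)} .
\]
As $\kappa<N+1$, there is $\eta>0$, depending only on $\kappa$, with $\sum_{j=k+1}^{k+N}(1-c_j)\ge\eta$ for all $k$. Hence $N\sum_j(1-c_j)/\Sigma_j\ge\eta\sum_k\varepsilon_k=\infty$. Lemma~\ref{lem:block}(a) and \eqref{eq:twosided} give $\norm{y_j}\le\lambda_je^{-(1-c_j)/\Sigma_j}\norm{y_{j-1}}$, so $y_k\to0$.

Conversely, let $\sum_k\varepsilon_k<\infty$. Choose $k_0\ge1$ with $\varepsilon_k\le1/\pi$ for $k\ge k_0$. Recursively choose $k_{l+1}\in(k_l,k_l+N]$ with $1/\Sigma_{k_{l+1}}=\varepsilon_{k_l}$. Then $\sum_{l\ge1}1/\Sigma_{k_l}<\infty$. Work in $\R^d\oplus\ell_2$, and let $(f_l)$ be the standard basis of $\ell_2$. For $k<k_1$, use the construction of Theorem~\ref{thm:main}(ii). For $k_l\le k<k_{l+1}$ with $l\ge1$, use the anchor $\R f_l$. Each of these orthogonal lines occurs at most $N\le\kappa$ times, so \eqref{eq:overlap} holds.

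Block $k_l$ must turn the orbit through a right angle. Let $\psi\uparrow\pi/2$ in the construction of Lemma~\ref{lem:block}(b). The angles converge monotonically, and the limiting maps retain their types. By \eqref{eq:twosided}, they make this turn with gain at least $\lambda_{k_l}e^{-3/\Sigma_{k_l}}$. In the remaining blocks take $T_{k,i}=\rho_{k,i}I$. Then $\norm{x_{n_k}}$ is at least a positive constant times $\prod_{j\le k}\lambda_j$, so the orbit does not tend to the common fixed point $0$.
\end{proof}

\section*{Future Work}
\textbf{Oscillating blocks.} We do not have a closed form for the worst-case exponential rate when the block shapes oscillate.\\
\textbf{Fixed dimension.} Our extremal systems have dimension $d$ or $2d$. The exact rate in smaller spaces is left open.\\
\textbf{Finite anchor families.} The exact rate for a fixed number of anchors visited in an irregular order with bounded return times is also left open.

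\end{document}
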